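# Capacity of Decentralized Attribution with Neural and Polynomial Verifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized attribution, every user of a generative model receives a modified copy of the model and a verifier that should accept only that copy's outputs. This paper determines, up to constant factors in the exponent, how many users can be served by verifiers of a given size. Suppose that outputs in $\mathbb R^d$ may be distorted by $\varepsilon$, that attribution must survive post-processes of size $\rho$, and that the data have a Gaussian noise floor $\sigma$ and variance $O(\sigma^2)$ in half of the directions. We prove that the capacity $N^*$ obeys
$$\log N^*=\Theta\big(\min\{d,m\}\log(\varepsilon/\rho)\big).$$
For ReLU networks of depth $\ell$ and width $w\ge\varepsilon^2/\sigma^2$, the effective dimension is $m=(w^{2\ell}\varepsilon^2/\sigma^2)^{1/(2\ell+1)}$. For polynomials of degree $k\ge2$ and small $\rho$, it is $m=k^2\varepsilon^2/\sigma^2$. The law holds once $m$ and $\varepsilon/\rho$ are large enough, and no user can be served when $m$ is below a constant. The constants in the law do not depend on dimension, depth, width, or degree. The upper bound rests on a dimension-free doubling inequality for Gaussian neighborhoods of decision regions.

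## 1 Introduction

Generative models are now distributed to large populations of users, and a piece of synthetic content may have to be traced to one of them. The protocol of [1] does this without a central classifier. A registry issues keys, each key determines a binary verifier, and each user's model is modified until its own verifier accepts it.

The analysis in [1] covers linear verifiers and gives sufficient conditions, which lead to at most $2d$ orthogonal or opposite keys. The trade-off between robustness and generation quality is examined by experiment. The published version [2] leaves the capacity of keys and the theory of nonlinear verifiers open. Classical watermarking theory [3, 4, 5] gives capacities for decoders of unlimited complexity, which can cancel the interference of the content altogether. Neither line of work says what a neural verifier of a given size can achieve.

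**Problem formulation** Let $X=G_0(z)\in\mathbb R^d$ be the output of the root model. As in [1], its law is identified with that of the authentic data. User $i$ has the output $Y_i=G_i(z)$, where $G_i$ is any measurable map, and a verifier $f_i$ from a class $\mathcal F$. The verifier accepts the set $A_i=\{f_i\ge0\}$. A post-process may move a content anywhere within Euclidean distance $\rho$.

Fix $\delta\in(0,1/4]$. A collection of $N$ users is *feasible* if it meets three requirements.

*Generation quality*, measured by the training penalty of [1]:
$$\mathbb E\|Y_i-X\|^2\le\varepsilon^2\quad\text{for all }i.\tag{1}$$
*Robust attributability:*
$$\Pr\big(B(Y_i,\rho)\subset A_i\text{ and }B(Y_i,\rho)\cap A_j=\emptyset\text{ for all }j\ne i\big)\ge1-\delta\quad\text{for all }i.\tag{2}$$
*Robust distinguishability:*
$$\sum_{i=1}^N\Pr\big(B(X,\rho)\cap A_i\ne\emptyset\big)\le\delta.\tag{3}$$

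Eq. (3) shares a false-positive budget among the users. It bounds the expected number of users who can be blamed for a post-processed authentic content. The *capacity* $N^*$ is the largest feasible $N$.

We study two classes. The class $\mathcal R_{\ell,w}$ consists of feedforward networks with $\ell\ge1$ hidden layers of at most $w$ ReLU units, an affine output, and arbitrary real weights. The class $\mathcal P_k$ consists of polynomials of degree at most $k$, where $k\ge2$.

Our question is: *How many users can be attributed at a given quality and robustness, as a function of the size of their verifiers?*

**Contributions**

1. We determine $\log N^*$ up to constant factors for both classes (Theorem 1).
2. We prove that a decision region which is close to typical Gaussian points cannot have a thin neighborhood of very small measure (Theorem 2). This gives a false-positive lower bound for every verifier in these classes, however it is trained (Theorem 3).
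3. We construct keys and verifiers that attain the bound, assuming only a bound on the data covariance (Theorem 4).

**Notations** $B(x,r)$ is the closed Euclidean ball, and $A^r=\{x:\operatorname{dist}(x,A)\le r\}$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, with density $\omega$. The unit sphere in $\mathbb R^{i+1}$ is $\mathbb S^i$, with area $|\mathbb S^i|$. The data have *noise floor* $\sigma>0$ if $X$ is distributed as $X_0+\sigma Z$, where $X_0$ is arbitrary and $Z\sim\gamma$ is independent of it. Logarithms are natural. The positive constants $c,C$ are absolute unless stated otherwise and may change between occurrences.

## 2 Verifier Size, Capacity, and Generation Quality

### 2.1 A toy case

Linear verifiers show the obstacle in its simplest form. Let $\Phi$ be the standard normal distribution function. We have the following bound (proof in Appendix A):

**Proposition 1.** *If the data have noise floor $\sigma$ and the verifiers are affine, then $N^*\le1/\Phi(-1-2\varepsilon/\sigma)$ for every $\rho$.*

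A large population therefore needs distortion of order at least $\sigma\sqrt{\log N}$, however weak the post-processes are. A half-space that data rarely enter is far from typical data. A fine grid of small balls, in contrast, is rarely entered and yet close to every point. The capacity depends on how well the verifier can imitate such a grid.

### 2.2 Neural and polynomial verifiers

Define the *effective dimension* of a class at radius $r$ by
$$m_{\mathcal R_{\ell,w}}(r)=(w^{2\ell}r^2)^{1/(2\ell+1)},\qquad m_{\mathcal P_k}(r)=k^2r^2.$$

**Capacity** The main result is as follows (proof in Appendix F):

**Theorem 1.** *Fix $\delta\in(0,1/4]$ and $\kappa\ge1$. Suppose the data have noise floor $\sigma$, and at least half of their covariance eigenvalues are at most $\kappa^2\sigma^2$. Let $\mathcal F=\mathcal R_{\ell,w}$ with $\varepsilon\le\sigma\sqrt w$, or let $\mathcal F=\mathcal P_k$. Put $m=m_{\mathcal F}(\varepsilon/\sigma)$. There are $c,C>0$, depending only on $\delta$ and $\kappa$, such that:*

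*(a) If $m\le c$, then $N^*=0$.*

*(b) If $m\ge C$ and $0<\rho\le\rho_0$, then*
$$c\min\{d,m\}\log\frac\varepsilon\rho\ \le\ \log N^*\ \le\ C\min\{d,m\}\log\frac\varepsilon\rho .$$
*Here $\rho_0=\varepsilon/C$ for networks. For polynomials, $\rho_0=\min\{\sigma,\varepsilon/C_k\}$, where $C_k$ depends only on $k$ and $\delta$.*

**Remarks.** (1) *Each layer divides the distortion by order $w/\log N$.* Fix a large ratio $\varepsilon/\rho$, and let $C\le\log N\le c\min\{d,w\}$. The least distortion that serves $N$ users is then
$$\varepsilon=\sigma\sqrt{\log N}\,\big(\Theta(\log N/w)\big)^{\ell}.$$

(2) *Depth cannot replace width.* At $\varepsilon=\sigma$, the effective dimension is $w^{2/3}$ with one hidden layer and $w^{4/5}$ with two. It never exceeds $w$.

(3) *The data need not be Gaussian.* For example, $X_0$ may have any finite-variance distribution in a subspace of dimension at most $d/2$. Standard Gaussian latent vectors are also covered.

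**Geometry of decision regions** The upper bound comes from the following inequality, which does not involve $d$ (proof in Appendix C):

**Theorem 2.** *Let $A=\{f\ge0\}$ with $f\in\mathcal F$, where $\mathcal F$ is either class, and let $r>0$. If $\gamma(A^r)\ge1/10$, then*
$$\gamma(A^{\eta r})\ge\eta^{\,C(1+r^2+m_{\mathcal F}(r))}\qquad\text{for all }0<\eta\le1/2.$$
*If $m_{\mathcal F}(r)\le c$, then $\gamma(A^r\setminus A)\le1/8$.*

**Remarks.** A region within distance $r$ of typical points thus behaves, at every smaller scale, as if its codimension were $O(1+r^2+m_{\mathcal F}(r))$. The proof slides each point toward its nearest point in $A$. Along each segment, the change in Gaussian volume is governed by an entire function with only real zeros. We bound its Taylor coefficients by counting solutions of polynomial equations on random ellipsoids. Because the zeros are real, the resulting upper bound in the complex plane yields a lower bound on the segment.

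**Necessary conditions** The next result needs only the noise floor (proof in Appendix D):

**Theorem 3.** *Let the data have noise floor $\sigma$, let $0<\rho\le\varepsilon$, and put $m=m_{\mathcal F}(\varepsilon/\sigma)$. If $f\in\mathcal F$ accepts, with probability at least $3/4$, a random vector $Y$ satisfying $\mathbb E\|Y-X\|^2\le\varepsilon^2$, then*
$$\Pr\big(X\in\{f\ge0\}^\rho\big)\ge\Big(\frac{\rho}{2\varepsilon}\Big)^{C(1+\varepsilon^2/\sigma^2+m)}.\tag{4}$$
*Moreover,*
$$N^*\le\min\Big\{(2\varepsilon/\rho)^{C(1+\varepsilon^2/\sigma^2+m)},\ 2(1+2\varepsilon/\rho)^d\Big\}.$$
*If $m\le c$, then $N^*=0$ for every $\rho$.*

**Other post-processes** Eq. (4) allows authentic contents to be post-processed adversarially. For small $\rho$, the exponent has the same order when false positives are counted on untouched data and the only post-process is white noise (proof in Appendix G):

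**Proposition 2.** *There is $K$, depending only on $d$ and $\mathcal F$, with the following property. Let the data have noise floor $\sigma$, let $\mathbb E\|Y-X\|^2\le\varepsilon^2$, and let $\xi\sim\gamma$ be independent of $Y$. If $f\in\mathcal F$, $0<\rho\le\varepsilon/K$, and $\Pr(f(Y+\rho\xi)\ge0)\ge2/3$, then*
$$\Pr(f(X)\ge0)\ge\Big(\frac{\rho}{K\varepsilon}\Big)^{C(1+\varepsilon^2/\sigma^2+m_{\mathcal F}(\varepsilon/\sigma))}.$$

## 3 Implementation

The construction combines quantization index modulation [4] with the folding networks of [6, 7]. It spreads the verifier's units over about $m$ directions of low variance. Its guarantee is as follows (proof in Appendix E):

**Theorem 4.** *Let the covariance of $X$ have at least $d_0$ eigenvalues at most $s^2$, where $s>0$. There are $C=C(\delta)$ and $C_k=C_k(\delta)$ with the following property. Suppose that*
$$q=\min\{d_0,\lfloor m_{\mathcal F}(\varepsilon/s)/C\rfloor\}\ge1.$$
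*For networks, assume $\varepsilon\le s\sqrt w$ and $0<\rho\le\varepsilon/C$. For polynomials, assume $0<\rho\le\min\{s,\varepsilon/C_k\}$. Then there is a feasible collection with $N\ge(\varepsilon/\rho)^{q/2}$. In it, $\|Y_i-X\|\le\varepsilon$ always holds, and the sets $A_i^\rho$ are pairwise disjoint.*

**Coordinates.** For networks, set $n=\lfloor w/(4q)\rfloor$. For polynomials, set $n=\lfloor(k+2)/4\rfloor$ and $\ell=1$. Define
$$b=3\sqrt\ell,\qquad \lambda=\frac{\varepsilon n^\ell}{C_1b\sqrt q},\qquad u(x)=\frac{O^T(x-\mathbb EX)}{\lambda}\in\mathbb R^q.$$
The $q$ columns of $O$ are orthonormal and lie in the low-variance eigenspace. Both $O$ and $C_1=C_1(\delta)$ are chosen in Appendix E. We use the grid
$$t_j=\frac{bj}{n-|j|},\qquad |j|\le n-1,$$
which is coarser where the data are rare.

**Verifiers.** Let $h_1$ take the values 0 and 1 alternately at the points $t_j$. Let $h_2$ do the same at $0,1/n,\dots,1$. Both functions are continuous, linear between consecutive nodes, and constant beyond the extreme nodes. Put $h=h_2^{\circ(\ell-1)}\circ h_1$. The neural verifier with key $\phi\in[0,1]^q$ is
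$$f_\phi(x)=\tau-\sum_{j=1}^q|h(u_j(x))-\phi_j|,\qquad\tau=\frac{C_1q\rho}{\varepsilon}.\tag{5}$$
With $\pi(t)=\prod_j(t-t_j)$, the polynomial verifier with key $\phi\in[0,b/(2n)]^q$ is
$$f_\phi(x)=(K_k\rho/\lambda)^2-\sum_{j=1}^q\pi(u_j(x)-\phi_j)^2,\tag{6}$$
where $K_k$ depends only on $k$.

**Key generation.** The registry takes a maximal separated set of keys. Their $l_1$ distances exceed $4\tau$ for Eq. (5), and their $l_2$ distances exceed $4K_k^2\rho/\lambda$ for Eq. (6). It keeps the fraction $\delta$, rounded down, with the smallest terms in Eq. (3).

**Generative models.** The *target set* of a key is the set on which the sum in its verifier vanishes. The user's model moves $G_0(z)$ to a nearest target point if one lies within distance $\varepsilon$. Otherwise it outputs $G_0(z)$.

## 4 Related Work

**Attribution of generative models.** The protocol and its linear theory are due to [1, 2]. Jiang et al. [8] bound the attribution errors of a given set of bit-string watermarks. Li et al. [9] determine the text length needed to attribute distribution-preserving watermarks. These results do not describe how capacity depends on the size of the verifier.

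**Digital watermarking.** That an informed embedder can overcome the interference of the content goes back to Costa [3], with watermarking versions in [4, 5]. The closest work on restricted detectors is by Merhav and Sabbag [10], whose detectors see only prescribed empirical statistics, and by Furon [11], who designs polynomial and sinusoidal detectors for weak watermarks. Theorem 3 is non-asymptotic and covers every polynomial or network of a given size.

**Neighborhoods of algebraic sets.** Upper bounds on tube volumes through integral geometry and Bézout's theorem appear in [12, 13, 14], with an extension to Pfaffian sets and neural networks in [15]. Kane [16] bounded Gaussian surface area by restricting polynomials to random ellipses. Taylor [17] related Gaussian tube coefficients to Gaussian random fields. Lemma 1 below is a tool built from these ideas, and its case $i=1$ gives Kane's bound up to the constant. Attribution requires a *lower* bound on a thin neighborhood in terms of a thick one, which is the role of Lemmas 2 and 3.

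## 5 Conclusion

One effective dimension links generation quality, robustness, verifier size, and the number of attributable users. The law is tight up to constant factors in $\log N^*$, and we do not determine those constants. The complexity-dependent bound uses the summed false-positive budget of Eq. (3). We have not proved it when only the probability of *some* false accusation is bounded. The upper and lower bounds also need not match when the noise floor is far below the median variance.

## 6 Broader Impact

Theorem 3 limits the false-positive rate that a provider can claim for a verifier of a given size, which matters when attribution is used as evidence. The construction protects only against post-processes of size $\rho$. It gives no guarantee against a user who removes the embedding step from a white-box model.

## References

[1] Anonymous. Decentralized attribution of generative models. Preprint.

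[2] C. Kim, Y. Ren, and Y. Yang. Decentralized attribution of generative models. In *ICLR*, 2021. arXiv:2010.13974.

[3] M. Costa. Writing on dirty paper. *IEEE Trans. Inf. Theory*, 1983.

[4] B. Chen and G. Wornell. Quantization index modulation: A class of provably good methods for digital watermarking and information embedding. *IEEE Trans. Inf. Theory*, 2001.

[5] P. Moulin and J. O'Sullivan. Information-theoretic analysis of information hiding. *IEEE Trans. Inf. Theory*, 2003.

[6] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *NeurIPS*, 2014.

[7] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[8] Z. Jiang et al. Watermark-based attribution of AI-generated content. arXiv:2404.04254, 2024.

[9] X. Li, Z. Gao, X. Feng, J. Jiang, Y. Sui, and J. Hu. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003, 2026.

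[10] N. Merhav and E. Sabbag. Optimal watermark embedding and detection strategies under limited detection resources. *IEEE Trans. Inf. Theory*, 2008.

[11] T. Furon. A constructive and unifying framework for zero-bit watermarking. *IEEE Trans. Inf. Forensics Secur.*, 2007.

[12] P. Bürgisser, F. Cucker, and M. Lotz. The probability that a small perturbation of a numerical analysis problem is difficult. arXiv:math/0610270.

[13] M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. arXiv:1210.3742.

[14] S. Basu and A. Lerario. Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.

[15] P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.

[16] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomials. arXiv:0912.2709.

[17] J. Taylor. A Gaussian kinematic formula. *Ann. Probab.*, 2006.

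[18] R. Howard. The kinematic formula in Riemannian homogeneous spaces. *Mem. Amer. Math. Soc.*, 1993.

[19] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[20] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[21] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

## A Proof of Proposition 1

Suppose $\Pr(Y\in A)\ge3/4$ and $\mathbb E\|Y-X\|^2\le\varepsilon^2$. Markov's inequality gives $\Pr(\|Y-X\|>2\varepsilon)\le1/4$, so
$$\Pr(X\in A^{2\varepsilon})\ge1/2.\tag{7}$$
Hence $\Pr(X\in A^{2\varepsilon}\mid X_0)\ge1/4>\Phi(-1)$ with probability at least $1/3$. On this event, a half-space $A$ satisfies $\Pr(X\in A\mid X_0)\ge\Phi(-1-2\varepsilon/\sigma)$. Eq. (3) and $3\delta<1$ finish the proof. □

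## B Useful lemmas

We use three classical facts.

- **Crofton's formula** [18]. Let $\nu$ be a smooth map from an $(i-1)$-dimensional Riemannian manifold to $\mathbb S^i$, with Jacobian $J$. For a uniformly random great circle $\mathcal C$, we have $\int J=\frac12|\mathbb S^{i-1}|\,\mathbb E\,\#\nu^{-1}(\mathcal C)$, and $\nu$ is almost surely transversal to $\mathcal C$.
- **Bézout's bound** [19]. The number of nondegenerate solutions of a square polynomial system is at most the product of its degrees.
- **Warren's bound**, in the form given in [20]. For $n\ge i$, any $n$ polynomials of degree at most 2 on $\mathbb R^i$ realize at most $(16en/i)^i$ sign vectors in $\{-,0,+\}^n$.

A *patch of degree $k$* is a relatively open subset $V$ of $\{p=0,\ \nabla p\ne0\}$, where $p$ is a polynomial of degree at most $k$. At $y\in V$, let $\mathbf n=\nabla p/\|\nabla p\|$, and let $L_y$ be the form $\nabla^2p/\|\nabla p\|$ restricted to $\mathbf n^\perp$. Define the entire function
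$$P_y(t)=e^{-t\langle y,\mathbf n\rangle}\det(I+tL_y)=\sum_{j\ge0}c_j(y)t^j.$$
Integrals over $V$ use surface measure. For $i\ge1$, let $E_i=U\mathbb S^i$, where $U$ is a $d\times(i+1)$ matrix of independent standard Gaussians.

**Lemma 1.** *For a patch $V$ of degree $k$, all $i\ge1$, and all $r>0$,*
$$\frac{r^i}{i}\int_V|c_{i-1}(y)|\,\omega(y)\,dy\le k^i\Pr(E_i\cap V\ne\emptyset)\,\big(r\sqrt{e/i}\big)^i.$$

*Proof. Step 1: the coefficients are expected determinants.* Put $b=\langle y,\mathbf n\rangle$. Let $W$ have $j$ independent standard Gaussian columns in $\mathbf n^\perp$. Diagonalizing $L_y$ and applying the Cauchy–Binet formula shows that each principal $a\times a$ minor of $W^TL_yW$ has expectation $a!\,e_a$. Here $e_a$ is the $a$th elementary symmetric function of the eigenvalues of $L_y$. Therefore
$$\mathbb E\det(W^TL_yW-bI_j)=\sum_{a=0}^j\binom ja a!\,e_a(-b)^{j-a}=j!\,c_j(y).\tag{8}$$

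*Step 2: the total curvature of a section is bounded.* Fix $U$ and put $F(\theta)=p(U\theta)$. For $\theta\in\mathbb S^i$ with $y=U\theta\in V$, let $g$ be the projection of $U^T\mathbf n$ onto $\theta^\perp$. The spherical gradient of $F$ is $\|\nabla p(y)\|g$. Thus
$$\Sigma_U=\{\theta\in\mathbb S^i:U\theta\in V,\ g\ne0\}$$
is a hypersurface of $\mathbb S^i$ with unit normal $\nu=g/\|g\|$. Let $J$ be the Jacobian of $\nu:\Sigma_U\to\mathbb S^i$.

Let $\mathcal C=\mathbb S^i\cap\{v_1,\dots,v_{i-1}\}^\perp$ be a great circle transversal to $\nu$. Each point of $\nu^{-1}(\mathcal C)$ solves
$$\|\theta\|^2=1,\qquad F=0,\qquad\big\langle v_a,\ \nabla F-(\langle\theta,\nabla F\rangle-kF)\,\theta\big\rangle=0\quad(1\le a<i).$$
By Euler's identity, $\langle\theta,\nabla F\rangle-kF$ has degree at most $k-1$. So every equation after the first has degree at most $k$.

These solutions are nondegenerate. Indeed, the first two equations locally cut out $\Sigma_U$ regularly. On $\Sigma_U$, the remaining left sides are positive multiples of $\langle v_a,\nu\rangle$, whose differentials are independent by transversality. Bézout's bound gives $\#\nu^{-1}(\mathcal C)\le2k^i$, and Crofton's formula gives
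$$\mathbb E\int_{\Sigma_U}J\le|\mathbb S^{i-1}|\,k^i\Pr(E_i\cap V\ne\emptyset).\tag{9}$$

*Step 3: the expectation in Eq. (9).* The hypersurface $\{(U,\theta):U\theta\in V\}$ has normal vector $(\mathbf n\theta^T,g)$, whose components have norms $1$ and $\|g\|$. The coarea formula for its two projections gives the Kac–Rice identity
$$\mathbb E\int_{\Sigma_U}J=\int_{\mathbb S^i}\int_V\mathbb E\big[J\|g\|\ \big|\ U\theta=y\big]\,\omega(y)\,dy\,d\theta .$$

The spherical Hessian of $F$ is $U^T\nabla^2p\,U-\langle y,\nabla p\rangle I$ on $\theta^\perp$. Let $W$ be the restriction of $U$ to $\{\theta,g\}^\perp$, written in an orthonormal basis depending only on $\theta$ and $g$. Its columns lie in $\mathbf n^\perp$, and
$$J=\|g\|^{1-i}\,|\det(W^TL_yW-bI_{i-1})|.$$
Given $U\theta=y$, the restriction of $U$ to $\theta^\perp$ is standard Gaussian, and its components along $\mathbf n$ and $\mathbf n^\perp$ are independent. Hence $g$ is standard Gaussian in $\theta^\perp$, while $W$ is independent of $g$ and distributed as in Step 1.

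Polar coordinates give $\mathbb E\|g\|^{2-i}=|\mathbb S^{i-1}|(2\pi)^{-i/2}$. With Eq. (8), we obtain
$$\mathbb E\int_{\Sigma_U}J\ge|\mathbb S^i|\,|\mathbb S^{i-1}|\,(2\pi)^{-i/2}(i-1)!\int_V|c_{i-1}|\,\omega .$$
Compare this with Eq. (9), and use
$$\frac{(2\pi)^{i/2}}{|\mathbb S^i|\,i!}=\frac{2^{-i/2}}{2\,\Gamma(i/2+1)}\le(e/i)^{i/2}.\qquad\square$$

**Lemma 2.** *Let $P(z)=e^{-bz}\prod_j(1+\alpha_jz)$ be a finite product with real $b$ and $\alpha_j$. Let $t>0$ satisfy $1+\alpha_jt>0$ for all $j$, and put $M=\max_{|z|\le3t}|P(z)|/P(t)$, the maximum being over complex $z$. Then*
$$P(\eta t)\ge M^{-4\log(1/\eta)}P(t)\qquad\text{for }0<\eta<1.$$

*Proof.* Put $v=1-\eta$, $\Lambda=\log(1/\eta)\ge v$, and $\lambda_j=\alpha_jt/(1+\alpha_jt)<1$. Then
$$Q(z):=\frac{P(t(1+z))}{P(t)}=e^{-btz}\prod_j(1+\lambda_jz).$$
We claim that for every $\lambda<1$,
$$\psi(\lambda):=\log(1-\lambda v)+\frac v2\log(1+2\lambda+2\lambda^2)\ge-\frac32\Lambda\log(1+\lambda^2).\tag{10}$$

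If $0\le\lambda<1$, the power series gives $\log(1-\lambda v)\ge-\lambda v-\lambda^2(\Lambda-v)$. Also $\frac12\log(1+2\lambda+2\lambda^2)\ge\log(1+\lambda)\ge\lambda-\lambda^2/2$. Hence $\psi(\lambda)\ge-\Lambda\lambda^2$, and $\lambda^2\le\frac32\log(1+\lambda^2)$ on this range.

If $\lambda=-a<0$, concavity gives $\log(1+av)\ge v\log(1+a)$. Furthermore,
$$(1+a)^2(1-2a+2a^2)=1-a^2+2a^3+2a^4\ge1-a^2+a^4\ge\frac1{1+a^2}.$$
Hence $\psi(\lambda)\ge-\frac v2\log(1+a^2)$. This proves Eq. (10).

Sum Eq. (10) over the $\lambda_j$. The exponential factors cancel, and with $\mathrm i=\sqrt{-1}$ we get
$$\log Q(-v)+v\log|Q(1+\mathrm i)|\ge-3\Lambda\log|Q(\mathrm i)|.$$
Both moduli are at most $M$, and $M\ge1$. Thus $\log Q(-v)\ge-4\Lambda\log M$. □

**Lemma 3.** *Let $A$ be closed and nonempty. Let $V_1,V_2,\dots\subset A$ be finitely many patches of degree $k$, such that each $x\notin A$ equals $y+\operatorname{dist}(x,A)\,\mathbf n(y)$ for some $y$ in one of them. Let*
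$$\beta_i\ge k^i\sum_j\Pr(E_i\cap V_j\ne\emptyset),\qquad\Psi_D(r)=\sum_{i>D}\beta_i\big(r\sqrt{e/i}\big)^i.$$
*Then $\gamma(A^r\setminus A)\le\Psi_0(r)$. Moreover, for each integer $D\ge0$ and each $0<\eta<1$,*
$$\gamma(A^{\eta r})\ge a\,\eta^{\,1+4\log(K/a)},\quad\text{where }a=\gamma(A^r),\ \ K=45^D\big(e^{r^2/2}+\Psi_D(3r)\big).\tag{11}$$

*Proof. Step 1: normal coordinates.* Delete from each patch the points whose pair $(y,\mathbf n)$ occurs in an earlier patch. Let $V$ be the disjoint union of what remains. For $y\in V$, the values $t\in[0,r]$ with $\operatorname{dist}(y+t\mathbf n,A)=t$ form an interval $[0,T(y)]$.

The point $y$ minimizes the distance to $y+T(y)\mathbf n$ within its patch, so $I+T(y)L_y$ is positive semidefinite. For $t<T(y)$, it follows that $I+tL_y$ is positive definite. For such $t$, the triangle inequality also shows that $y$ is the unique nearest point of $A$ to $y+t\mathbf n$.

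The map $(y,t)\mapsto y+t\mathbf n$ is therefore injective on $\Omega=\{(y,t):0<t<T(y)\}$. Its image is $A^r\setminus A$, apart from the image of the null set $\{t=T(y)\}$. Its Jacobian is $\det(I+tL_y)$. In these coordinates,
$$d\gamma=\omega(y)P_y(t)e^{-t^2/2}\,dy\,dt.\tag{12}$$
Expanding $P_y$ and applying Lemma 1 proves the first claim.

*Step 2: the complex growth is bounded on average.* On $\Omega$, define $M=\max_{|z|\le3t}|P_y(z)|/P_y(t)$. Regard $M$ as a function on $A^r$, equal to 1 on $A$. We show that
$$\int_{A^r}M\,d\gamma\le K.\tag{13}$$

Fix $y$ with $T=T(y)>0$. Put $H(z)=\sum_{j<D}c_jz^j$ and $R_y(t)=\sum_{j\ge D}|c_j|t^j$. Expand $H$ in the Legendre polynomials of the variable $\zeta=2z/T-1$. These polynomials are bounded by 1 on $[-1,1]$, so the $j$th coefficient has modulus at most $(2j+1)T^{-1}\int_0^T|H|$.

For $|z|\le3T$ we have $|\zeta|\le7$. Laplace's integral then bounds the $j$th Legendre polynomial by $(|\zeta|+|\zeta^2-1|^{1/2})^j\le15^j$. Since $\sum_{j<D}(2j+1)15^j\le45^D-1$,
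$$T\max_{|z|\le3T}|H(z)|\le(45^D-1)\int_0^T|H(t)|\,dt.$$
On $[0,T]$ we have $|H|\le P_y+R_y$. Consequently,
$$\int_0^T\max_{|z|\le3t}|P_y(z)|\,dt\le45^D\int_0^T\big(P_y(t)+R_y(3t)\big)\,dt.$$

Integrate against $\omega(y)\,dy$. By Eq. (12), the integral of $P_y$ is at most $e^{r^2/2}\gamma(A^r\setminus A)$. By Lemma 1, that of $R_y(3t)$ is at most $\Psi_D(3r)$. Adding $\gamma(A)$ gives Eq. (13).

*Step 3: contraction.* Put $\Lambda=\log(1/\eta)$. The points $y+\eta t\mathbf n$ with $(y,t)\in\Omega$ are distinct and lie in $A^{\eta r}\setminus A$. Eq. (12) and Lemma 2 give
$$\gamma(A^{\eta r})\ge\gamma(A)+\eta\int_\Omega\omega(y)P_y(\eta t)e^{-\eta^2t^2/2}\,dy\,dt\ge\eta\int_{A^r}M^{-4\Lambda}\,d\gamma.$$
By Jensen's inequality and Eq. (13), the right side is at least $\eta a(K/a)^{-4\Lambda}$. This is Eq. (11). □

**Lemma 4.** *Partition $\mathbb R^d$ into finitely many relatively open convex polyhedra, called cells. Suppose that every linear image of $\mathbb S^i$ meets at most $n_i$ cells. Then both conclusions of Lemma 3 hold, with $\beta_i=2^in_i$, for every nonempty closed union $A$ of cells.*

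*Proof.* Fix $\alpha>0$. For each cell $F\subset A$ of dimension less than $d$, put
$$V_F=\{x+v:\ x\in F,\ v\perp F,\ \|v\|=\alpha\}\subset A^\alpha.$$
This is a patch of degree 2, defined by $\operatorname{dist}(\cdot,\operatorname{aff}F)^2-\alpha^2$, with normal $v/\alpha$.

Let $x\notin A^\alpha$, and let $x'$ be a nearest point of $A$, lying in the cell $F$. Since $F$ is relatively open, $x-x'\perp F$. The segment from $x'$ to $x$ crosses $V_F$ normally, at a nearest point of $A^\alpha$ to $x$. So Lemma 3 applies to $A^\alpha$.

Now let $\alpha\downarrow0$. The neighborhoods $(A^\alpha)^r=A^{r+\alpha}$ decrease to $A^r$. By compactness of $E_i$,
$$\limsup_{\alpha\downarrow0}\Pr(E_i\cap V_F\ne\emptyset)\le\Pr(E_i\cap\bar F\ne\emptyset).$$
There are finitely many cells, so dominated convergence applies to the series $\Psi_D$. It remains to show that, almost surely, $E_i$ meets $F$ whenever it meets $\bar F$.

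The map $(U,\theta)\mapsto U\theta$ is a submersion. By the parametric transversality theorem, $\theta\mapsto U\theta$ is almost surely transversal to the affine hull of every face of $\bar F$. Suppose $x=U\theta$ lies in the relative interior of the face $F'$, and choose $x'\in F$. For small $t>0$, transversality gives $\theta_t\in\mathbb S^i$ with
$$U\theta_t=(1-t)x+tx'+e_t,$$
where $e_t$ is parallel to $F'$ and $e_t\to0$. Then $x+e_t/(1-t)\in\bar F$. So $U\theta_t$ is a proper convex combination of a point of $\bar F$ and a point of its relative interior $F$. Hence $U\theta_t\in F$. □

## C Proof of Theorem 2

We may assume that $A$ is nonempty. When $a\ge1/10$ and $\eta\le1/2$, Eq. (11) gives $\gamma(A^{\eta r})\ge\eta^{C(1+\log K)}$. We therefore bound $K$. Write $m=m_{\mathcal F}(r)$.

**Polynomials.** Let $-\alpha<0$ be a regular value of $f$. Lemma 3 applies to $\{f\ge-\alpha\}$, with the single patch $\{-f-\alpha=0\}$ and $\beta_i=k^i$. Since $(ex/i)^i\le e^x$ for $x\ge0$,
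$$\big(3kr\sqrt{e/i}\big)^i=2^{-i}(36em/i)^{i/2}\le2^{-i}e^{18m}.$$
Taking $D=0$ gives $K\le e^{r^2/2}+e^{18m}$. If $m\le c$, then $\Psi_0(r)\le\sum_{i\ge1}(em)^{i/2}\le1/8$.

Let $\alpha\downarrow0$ through regular values. By compactness of balls, the closed neighborhoods of $\{f\ge-\alpha\}$ decrease to those of $A$. Both claims follow.

**Networks.** We prove the theorem for a slightly larger family, which is needed in Appendix G. Starting from $\{\mathbb R^d\}$, refine a partition in $\ell+1$ rounds. In each round, split each cell according to the signs in $\{-,0,+\}$ of a list of affine functions, which may depend on the cell. The lists have length at most $3w$ in the first $\ell$ rounds and at most 3 in the last. All gradients lie in one subspace $S$ of dimension at most $w$. We call a closed union of final cells an *$(\ell,w)$-set*.

The acceptance region of a network in $\mathcal R_{\ell,w}$ is such a set. Once the signs in earlier layers are fixed, the next pre-activations are affine, with gradients in the row space of the first layer.

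We count cells layer by layer, as in [21]. Under stereographic projection, an affine function on $\mathbb S^i$ has the sign of a quadratic on $\mathbb R^i$. The pole can be chosen to avoid one representative of each sign vector. Use Warren's bound when $i\le3w$, and the trivial bound $3^{3w}$ otherwise. Since $48e<131$, Lemma 4 applies with
$$n_i=27\big(131\max\{1,w/i\}\big)^{\ell i}.$$
As $6\sqrt e<10$, the $i$th term of $\Psi_D(3r)$ is at most $27x_i^{\,i}$, where
$$x_i=10\big(131\max\{1,w/i\}\big)^\ell r/\sqrt i .$$

Recall that $w^\ell r=m^{\ell+1/2}$. If $m\le1/131$, then $x_i\le10\sqrt m$ for all $i$. So $\Psi_0(r)\le1/8$ when $m\le c$, which is the second claim.

For the first claim, put $D=\lceil400m\rceil$. Suppose $D\le w$. For every $i>D$,
$$x_i\le10\cdot131^\ell(m/D)^{\ell+1/2}\le1/2.$$
Thus $\Psi_D(3r)\le27$ and $\log K\le C(1+r^2+m)$, as required.

Suppose instead that $D>w$, so that $w<400m$. The set $A$ is invariant under translations in $S^\perp$. Let $v$ be uniform in the ball of radius $2r$ in $S$. Each $x\in A^r$ satisfies $\Pr(x+v\in A^{\eta r})\ge(\eta/2)^w$. Hence some $v$ with $\|v\|\le2r$ has $\gamma(A^{\eta r}-v)\ge(\eta/2)^w/10$.

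The Cauchy–Schwarz inequality gives $\gamma(A^{\eta r}-v)^2\le e^{\|v\|^2}\gamma(A^{\eta r})$. Therefore
$$\gamma(A^{\eta r})\ge e^{-4r^2}(\eta/2)^{2w}/100\ge\eta^{C(1+r^2+m)}.\qquad\square$$

## D Proof of Theorem 3

Both verifier classes, and the family of $(\ell,w)$-sets, are invariant under translations and scalings. Suppose $\Pr(X\in A^r)\ge1/5$. Then $\Pr(X\in A^r\mid X_0)\ge1/10$ with probability at least $1/10$. Applying Theorem 2 to $(A-X_0)/\sigma$ gives, for $\eta\le1/2$,
$$\Pr(X\in A^{\eta r})\ge\eta^{C(1+r^2/\sigma^2+m_{\mathcal F}(r/\sigma))}.\tag{14}$$

By Eq. (7), we may take $r=2\varepsilon$ and $\eta=\rho/(2\varepsilon)$. Since $m_{\mathcal F}(2\varepsilon/\sigma)\le4m$, this proves Eq. (4). Summing Eq. (4) over users and using Eq. (3) gives the first bound on $N^*$.

For the second bound, call user $i$ *good* at $z$ if the event in Eq. (2) holds and $\|Y_i-X\|\le2\varepsilon$. Each user is good with probability at least $1/2$, so some $z$ has at least $N/2$ good users. Their balls $B(Y_i,\rho)$ are disjoint and lie in $B(X,2\varepsilon+\rho)$. Comparing volumes gives $N\le2(1+2\varepsilon/\rho)^d$.

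Finally, let $m\le c$. Applied conditionally on $X_0$, the second claim of Theorem 2 gives $\Pr(X\in A_1^{2\varepsilon}\setminus A_1)\le1/8$. Eq. (3) gives $\Pr(X\in A_1)\le1/4$. Together these contradict Eq. (7), so no user is feasible. □

## E Proof of Theorem 4

Write $m=m_{\mathcal F}(\varepsilon/s)$.

**Quantization error.** For $0\le j\le n-2$,
$$\frac bn\le t_{j+1}-t_j=\frac{bn}{(n-j)(n-j-1)}\le\frac{2b(1+t_j)^2}{n}.\tag{15}$$
The grid is symmetric and ends at $R=b(n-1)$. Define
$$\operatorname{err}(t)=(|t|-R)_++2b(1+|t|)^2n^{-\ell}.$$
We have $(|t|-R)_+^2\le4e^{(t^2-R^2)/4}$ and $R^2/4\ge2\ell\log n$. So there is an absolute $C_0$ such that, for any real random variable $\zeta$,
$$\mathbb Ee^{\zeta^2/4}\le\sqrt2\quad\Longrightarrow\quad\mathbb E\operatorname{err}(\zeta)^2\le C_0b^2n^{-2\ell}.\tag{16}$$
Set $C_1=\sqrt{2C_0/\delta}$.

**Scale.** We claim that $\lambda\ge s\sqrt{2/\delta}$ when $C=C(\delta)\ge16$ is large enough. For networks, $q\le m/C\le w/16$. Hence $n\ge w/(8q)\ge2$, and
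$$\frac\lambda s\ge\frac{(m/q)^{\ell+1/2}}{3C_1\,8^\ell\sqrt\ell}\ge\frac{\sqrt C}{3C_1}.$$
For polynomials, $n\ge k/5$, so $\lambda/s\ge\sqrt C/(15C_1)$. This proves the claim. Markov's inequality now gives $\Pr(\|u(X)\|^2>q)\le\delta/2$.

**Choice of $O$.** Fix a $q$-dimensional subspace of the low-variance eigenspace, and let $O$ be a uniformly random orthonormal basis of it. For fixed $x$, the vector $u(x)$ is uniform on a sphere whose radius does not depend on $O$. If this radius is at most $\sqrt q$, the even moments of each coordinate are at most those of a standard Gaussian. So Eq. (16) applies.

By averaging, some fixed $O$ satisfies
$$\mathbb E\Big[\mathbf 1_{\{\|u(X)\|^2\le q\}}\,\lambda^2\sum_j\operatorname{err}(u_j(X))^2\Big]\le\lambda^2qC_0b^2n^{-2\ell}=\delta\varepsilon^2/2.$$
A second use of Markov's inequality gives
$$\Pr\Big(\lambda^2\sum_j\operatorname{err}(u_j(X))^2\le\varepsilon^2\Big)\ge1-\delta.\tag{17}$$

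**Neural verifiers.** The map $t\mapsto|h(t)-\phi_j|$ is a composition of $\ell$ piecewise linear maps, with the absolute value absorbed into the last. Each is constant near $-\infty$ and has at most $4n$ breakpoints. So each is a constant plus a linear combination of $4n$ ReLU units. Since $4nq\le w$, we have $f_\phi\in\mathcal R_{\ell,w}$.

Every gap of the grid splits into $n^{\ell-1}$ equal intervals, each mapped onto $[0,1]$ by $h$. By Eq. (15), every $t$ is within $\operatorname{err}(t)$ of $h^{-1}(\phi_j)$, and $h$ is $(n^\ell/b)$-Lipschitz.

Moving $x$ by $\rho$ therefore changes the vector $(h(u_j(x)))_j$ by at most $\sqrt q\,n^\ell\rho/(b\lambda)=\tau$ in $l_1$. So the acceptance region $A_\phi$ contains the $\rho$-neighborhood of its target set. On $A_\phi^\rho$, this vector is within $2\tau$ of $\phi$, so the sets $A_\phi^\rho$ of distinct keys are disjoint.

By maximality, the $l_1$ balls of radius $4\tau$ around the keys cover $[0,1]^q$. The number of keys is thus
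$$N_0\ge\frac{q!}{(8\tau)^q}\ge\Big(\frac{\varepsilon}{8eC_1\rho}\Big)^q.$$

**Polynomial verifiers.** The degree in Eq. (6) is $4n-2\le k$. Let $\Delta(t)$ be the distance from $t$ to the grid. The roots of $\pi$ are simple, so there is $K_k\ge1$ such that $|\pi|\ge\Delta/K_k$ everywhere, and $|\pi|\le K_k\Delta$ wherever $\Delta\le1$.

In the coordinates $u$, the target set is the product grid shifted by $\phi$. By Eq. (15), every $t$ is within $\operatorname{err}(t)$ of the grid shifted by $\phi_j$. Since $\rho\le s\le\lambda$, the region $A_\phi$ contains the $\rho$-neighborhood of its target set. Also, $u(A_\phi^\rho)$ lies within distance $2K_k^2\rho/\lambda$ of the shifted product grid.

Each coordinate of a shift is at most half the smallest gap, so two shifted grids are at distance $\|\phi-\phi'\|$. The sets $A_\phi^\rho$ of distinct keys are therefore disjoint. A ball of radius $r$ in $\mathbb R^q$ has volume at most $(5r/\sqrt q)^q$, so maximality gives
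$$N_0\ge\Big(\frac{\varepsilon}{40C_1K_k^2\rho}\Big)^q.$$

**Feasibility.** Eq. (1) holds by construction. By Eq. (17), each $Y_i$ lies in its target set with probability at least $1-\delta$, which gives Eq. (2). Disjointness gives $\sum_\phi\Pr(X\in A_\phi^\rho)\le1$, so the $\lfloor\delta N_0\rfloor$ smallest terms sum to at most $\delta$. This is Eq. (3). Finally, $\lfloor\delta N_0\rfloor\ge(\varepsilon/\rho)^{q/2}$ once $C$, respectively $C_k$, is large enough. □

## F Proof of Theorem 1

Under the hypotheses, $\varepsilon^2/\sigma^2\le m$ for both classes. Theorem 3 therefore gives part (a) and the upper bound in part (b).

For the lower bound, apply Theorem 4 with $s=\kappa\sigma$ and $d_0=\lceil d/2\rceil$. Since $m_{\mathcal F}(\varepsilon/s)\ge m/\kappa^2$, we have $q\ge\max\{1,c\min\{d,m\}\}$ once $m\ge C$. Here $c$ and $C$ depend only on $\delta$ and $\kappa$. □

## G Proof of Proposition 2

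Let $A=\{f\ge0\}$, and call a point $y$ *stable* if $\Pr(y+\rho\xi\in A)\ge1/6$. The hypothesis makes $Y$ stable with probability at least $3/5$. We construct a set $A'$, with $K_1$ depending only on $d$ and $\mathcal F$, such that:

1. $B(x,\rho/K_1)\subset A$ for every $x\in A'$.
2. Every stable point is at distance less than $K_1\rho$ from $A'$.

If $K_1\rho\le\varepsilon$, property 2 and Markov's inequality give
$$\Pr(\operatorname{dist}(X,A')<3\varepsilon)\ge3/5-1/4>1/5.\tag{18}$$

**Networks.** The signs of the pre-activations and the output define at most $3^{w\ell+1}$ convex cells. Let $A'$ consist of the points that lie in an open cell $F\subset A$ at distance at least $2\rho/K_1$ from the complement of $F$. Property 1 is immediate.

If $y$ is stable, some cell in $A$ contains $y+\rho\xi$ with probability at least $3^{-w\ell-1}/6$. After rescaling by $\rho$, this cell meets a ball of bounded radius around $y$ in a convex set whose volume is bounded below. The inradius of that set is then bounded below as well, which gives property 2 for large $K_1$.

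Replacing each defining affine function $g$ by the three functions $g$ and $g\pm(2\rho/K_1)\|\nabla g\|$ shows that $A'$ is an $(\ell,w)$-set. So Eq. (14) holds for $A'$.

**Polynomials.** The case $f=0$ is trivial. Otherwise put
$$Q=K_0f^2-\sum_{|\alpha|\le k}\rho^{2|\alpha|}(\partial^\alpha f)^2,\qquad A'=\{Q>0,\ f>0\}.$$
For large $K_0=K_0(d,k)$, we have $\Pr(Q(y+\rho\xi)\le0)\le1/12$ for all $f\ne0$, $y$, and $\rho$. To see this, rescale to $y=0$ and $\rho=1$, and normalize the coefficients of $f$. A sequence of counterexamples with $K_0\to\infty$ would have a subsequence converging to a nonzero polynomial. Off the zero set of that polynomial, $Q$ would eventually be positive, contradicting dominated convergence.

For stable $y$, it follows that $\Pr(y+\rho\xi\in A')\ge1/12$, which gives property 2. On $A'$ we have $\rho^{|\alpha|}|\partial^\alpha f|\le\sqrt{K_0}\,f$, so Taylor's formula gives property 1 for large $K_1$.

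Now replace $A'$ by $\{Q\ge t,\ f>0\}$, where $t>0$ is a regular value of $Q$ small enough that Eq. (18) still holds. Since $f\ne0$ wherever $Q>0$, this set is closed, and its boundary is a patch of degree $2k$. The polynomial argument of Appendix C, and hence Eq. (14), applies to it.

In both cases, use Eq. (14) for $A'$ with $r=3\varepsilon$ and $\eta r=\rho/K_1$. By property 1, the proposition follows with $K=3K_1$. □
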